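\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Repart}{\operatorname{Re}}
\newcommand{\Impart}{\operatorname{Im}}
\newcommand{\scle}{\preceq_{\mathrm{sc}}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A stable product formula and the scale-mixture order of multivariate generalized Gaussian laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X^n_{p,r}$ have density proportional to $\exp(-\|x\|_r^p/2)$ on $\R^n$. We ask when $X^n_{p,r}$ is distributed as the coordinatewise product of $X^n_{q,s}$ and an independent positive random vector. For $n=1$ or $r=s$ the answer is the known condition $p\le q$. For $n\ge2$ and $r\ne s$ we prove that $p\le r<s$ is necessary. If $p=r<s$, a factor exists if and only if $q\ge\min(s,np)$. If $p<r<s$, it exists if and only if $q\ge q_n$. We do not have a closed form for this threshold, but we show that $1/q_n$ exceeds $1/p-1/r+1/s$ by a quantity of exact order $(\log n)/n$, and we find the leading constant when $s\ge2r$. In particular, a factor exists in all dimensions if and only if either $r=s$ and $p\le q$, or $p\le r<s$ and $1/p-1/q\ge1/r-1/s$. The main tool is a positive product formula for the density of $S_\alpha^{-\alpha}$, with $S_\alpha$ positive $\alpha$-stable, which holds exactly when $\alpha\le1/2$.
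\end{abstract}

\end{frontmatter}

\section{Introduction}

For $n\ge1$ and $p,r\in(0,\infty)$, let $X^n_{p,r}$ be a random vector in $\R^n$ with density proportional to
\begin{equation}
\exp\left(-\frac{\|x\|_r^p}{2}\right),\qquad \|x\|_r=\Big(\sum_{j=1}^n|x_j|^r\Big)^{1/r}.
\label{eq:density}
\end{equation}
These laws are $\ell_r$-spherical in the sense of \citet{GuptaSong1997}. The exponent $p$ governs the tails and $r$ governs the level sets. For $p=r$ the coordinates are independent generalized Gaussian variables, and for $r=2$ one obtains the spherical exponential-power laws. For $n=1$ the parameter $r$ disappears, and we write $X_p$.

Answering a question of \citet{Dytso2018}, \citet[Theorem~1]{Salazar2026} proved that $X_p\stackrel d=VX_q$ for some independent $V>0$ if and only if $p\le q$. The factor is unique in law and is a multiple of a size-biased power of a positive stable variable. The Gaussian case goes back to \citet{West1987}, and its spherical version to \citet{Gomez2008}. These one-dimensional results belong to the theory of moments of Gamma type \citep{Janson2010}. A quotient of two gamma functions is treated by \citet{FerreiraSimon2023}, and \citet{Wang2024} reviews and extends the other known existence results. For longer quotients, \citet{KarpPrilepkina2016} and \citet{Berg2021} give criteria under which the factor exists and has an infinitely divisible logarithm.

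Multivariate analogues are proposed as an open direction in \citet{Salazar2026}. A scalar factor cannot change the level sets in \eqref{eq:density}, so we allow one scale for each coordinate. Write $X\scle Y$ if
\begin{equation}
X\stackrel d=(V_1Y_1,\dots,V_nY_n)
\label{eq:order}
\end{equation}
for some random $V\in(0,\infty)^n$ independent of $Y$. The coordinates of $V$ may be dependent. If $r=s$, the relation $X^n_{p,r}\scle X^n_{q,s}$ reduces to a comparison of the radii, which the one-dimensional theory covers. The new problem is $r\ne s$.

Theorem~\ref{thm:main} extends the one-dimensional theorem to all four parameters and all dimensions. For $n\ge2$ and $r\neq s$, a factor can exist only if $p\le r<s$. In that range,
\[
X^n_{p,r}\scle X^n_{q,s}\ \text{ for every }n
\quad\Longleftrightarrow\quad
\frac1p-\frac1q\ge\frac1r-\frac1s .
\]
A fixed dimension can admit more factorizations. For a target with independent coordinates and $n\ge2$ we obtain
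\[
X^n_{p,p}\scle X^n_{q,s}
\quad\Longleftrightarrow\quad
s\ge p\ \text{ and }\ q\ge\min(s,np).
\]
For $p<r<s$ there is a threshold $q_n$, and we determine the order at which it approaches its limit, with the exact constant when $s\ge2r$. The additional finite-dimensional factors never have an infinitely divisible logarithm (Corollary~\ref{cor:id}), so criteria of that type cannot produce them.

For $s\ge2r$ we reduce the problem exactly to one variable. The closest results of this kind concern $\ell_r$-symmetric survival functions \citep{McNeil2009,MaiWang2021}, which correspond formally to $q=s=\infty$. Our reduction rests on a product formula for the $M$-Wright density $M_\alpha$, $\alpha\le1/2$, of the type satisfied by kernels of the generalized convolutions of \citet{Urbanik1964}. The case $\alpha=1/2$ is Gaussian. The case $\alpha=1/3$ is an Airy function and corresponds to the Macdonald kernel of \citet{Volkovich1992}. We do not know an earlier source for general $\alpha$.

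\paragraph{Contents.} Section~\ref{sec:prelim} contains the Mellin quotient, the product formula, the reduction to one variable and a positivity lemma. The classification is proved in Section~\ref{sec:theorem}. Section~\ref{sec:consequences} describes the factors and gives examples, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}
\label{sec:prelim}

Throughout,
\[
a=\frac1p,\quad b=\frac1q,\quad c=\frac1r,\quad d=\frac1s,\quad \delta=c-d .
\]
For $z\in\mathbb C^n$ we put $Z=z_1+\dots+z_n$ and $v^z=\prod_jv_j^{z_j}$, and $\one=(1,\dots,1)$. The positive constants $C,c_0$ may change from line to line.

\subsection{The Mellin quotient}

\begin{definition}[Positive transforms]
The class $\Pos_n$ consists of the functions $F(z)=\int v^z\mu(\mathrm dv)$, where $\mu$ is a nonzero positive measure on $(0,\infty)^n$ and the integral converges absolutely whenever all $\Repart z_j>0$.
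\end{definition}

These classes are preserved by products, and by replacing the variables with nonzero affine forms having nonnegative coefficients. We use two further standard facts.
\begin{itemize}
\item[(P1)] If functions in $\Pos_n$ converge pointwise to a continuous $F$ with $F(\one)>0$, then $F\in\Pos_n$. This follows from L\'evy's continuity theorem on $\Repart z=\one$ and uniform integrability.
\item[(P2)] If $F\in\Pos_1$ continues analytically along the real interval $(-x_0,\infty)$, then its integral converges on that interval, and so $F>0$ there. This is Landau's theorem \citep[Chapter~II, Theorem~5b]{Widder1941}.
\end{itemize}

Define two functions of one variable and one function of $n$ variables by
\begin{gather*}
Q(w)=\frac{\Gamma(1+cw)}{\Gamma(1+dw)},\qquad
R(w)=\frac{\Gamma(1+aw)\Gamma(1+dw)}{\Gamma(1+bw)\Gamma(1+cw)},\\
\Phi_n(z)=R(Z)\prod_{j=1}^nQ(z_j).
\end{gather*}

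\begin{lemma}[Mellin criterion and uniqueness]
\label{lem:quotient}
We have $X^n_{p,r}\scle X^n_{q,s}$ if and only if $\Phi_n\in\Pos_n$. In that case the law of the factor is determined by
\begin{equation}
\E V^{z-\one}=2^{(a-b)(Z-n)}\,\frac{\Phi_n(z)}{\Phi_n(\one)},\qquad \Repart z_j>0 .
\label{eq:V}
\end{equation}
\end{lemma}

\begin{proof}
The substitution $u_j=x_j^r$ and Dirichlet's integral give
\[
\int_{(0,\infty)^n}x^{z-\one}e^{-\|x\|_r^p/2}\dd x
=2^{aZ}\,\frac{\Gamma(1+aZ)}{\Gamma(1+cZ)}\prod_{j=1}^n\frac{\Gamma(1+cz_j)}{z_j}.
\]
If a factor exists, Tonelli's theorem shows that the left side of \eqref{eq:V} converges absolutely, and division gives \eqref{eq:V}. On $\Repart z=\one$ this is the characteristic function of $\log V=(\log V_j)_j$, which proves uniqueness.

Conversely, let $\mu$ represent $\Phi_n$, and let $V$ have the law of $2^{a-b}v$ under $v^\one\mu(\mathrm dv)/\Phi_n(\one)$. Then \eqref{eq:V} holds, so the vectors of absolute values on the two sides of \eqref{eq:order} have the same law. On both sides the signs are uniform on $\{\pm1\}^n$ and independent of the absolute values.
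\end{proof}

\begin{definition}[Symbol]
Let $F$ be holomorphic and zero-free on $\Repart w>0$ and positive on $(0,\infty)$. A polynomially bounded real function $\kappa$ is the symbol of $F$ if
\[
(\log F)''(w)=\int_0^\infty e^{-wy}\kappa(y)\dd y .
\]
\end{definition}

Symbols add under multiplication, and the symbol of $F(\cdot+\gamma)$ is $e^{-\gamma y}\kappa(y)$. Integrating twice gives
\begin{equation}
\log\frac{F(x+w)}{F(x)}=w\frac{F'(x)}{F(x)}+\int_0^\infty(e^{-wy}-1+wy)\,\frac{e^{-xy}\kappa(y)}{y^2}\dd y,\qquad x>0 .
\label{eq:LK}
\end{equation}
The L\'evy--Khintchine formula therefore gives the following criterion, which underlies \citet{KarpPrilepkina2016} and \citet{Berg2021}.
\begin{itemize}
\item[(P3)] A function with a nonnegative symbol belongs to $\Pos_1$.
\end{itemize}
By the integral formula for the trigamma function, the symbol of $\Gamma(1+aw)$ is
\begin{equation}
\frac{y}{e^{y/a}-1}=\int_0^a\omega(y/u)\dd u,\qquad \omega(t)=\left(\frac{t/2}{\sinh(t/2)}\right)^2 .
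\label{eq:gamma-symbol}
\end{equation}
The function $\omega$ is strictly decreasing, and $e^{-t}\le\omega(t)\le1$. The symbols of $Q$ and $R$ are
\begin{equation}
\kappa_Q(y)=\int_d^c\omega(y/u)\dd u,\qquad
\kappa_R(y)=\int_b^a\omega(y/u)\dd u-\kappa_Q(y).
\label{eq:symbols}
\end{equation}

\subsection{A product formula for inverse-stable densities}

For $0<\alpha<1$, let $S_\alpha>0$ satisfy $\E e^{-uS_\alpha}=e^{-u^\alpha}$, and let $M=M_\alpha$ be the density of $S_\alpha^{-\alpha}$. We use the following classical facts; see \citet{Mainardi2010}. The function $M$ is strictly positive on $[0,\infty)$, and
\begin{gather}
M(t)=\sum_{j\ge0}\frac{(-t)^j}{j!\,\Gamma(1-\alpha-\alpha j)}
=\frac1\pi\Impart\int_0^\infty\zeta\lambda^{\alpha-1}e^{-\lambda-t\zeta\lambda^\alpha}\dd\lambda,\quad \zeta=e^{i\pi\alpha},
\label{eq:M1}\\
m(w):=\int_0^\infty t^{w-1}M(t)\dd t=\frac{\Gamma(w)}{\Gamma(1-\alpha+\alpha w)},\qquad\Repart w>0,
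\label{eq:M2}\\
M(t)\sim C\,t^{(\alpha-1/2)/(1-\alpha)}\exp\big(-c_0t^{1/(1-\alpha)}\big),\qquad t\to\infty .
\label{eq:M3}
\end{gather}

\begin{proposition}[Product formula]
\label{prop:product}
Let $0<\alpha\le1/2$. For all $x,y>0$ there is a finite positive measure $\mu_{x,y}$ on $(0,\infty)$, depending measurably on $(x,y)$, such that
\begin{equation}
M_\alpha(tx)M_\alpha(ty)=\int M_\alpha(tu)\,\mu_{x,y}(\mathrm du),\qquad t\ge0 .
\label{eq:product}
\end{equation}
For $1/2<\alpha<1$ and $x=y=1$ there is no such measure.
\end{proposition}

\begin{proof}
In \eqref{eq:product} the measure must have mass $M(0)$. For $x=y=1$ this forces $\sup M\le M(0)$, which is false for $\alpha>1/2$ because then $M'(0)>0$. For $\alpha=1/2$ we have $M(t)=\pi^{-1/2}e^{-t^2/4}$, and a point mass suffices.

Let $\alpha<1/2$ and $\beta=\pi\alpha$. By scaling we may assume that $x^{1/(1-\alpha)}+y^{1/(1-\alpha)}=1$. Put
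\[
L(w)=\frac1{m(w)}\int_0^\infty t^{w-1}M(tx)M(ty)\dd t,\qquad\Repart w>0 .
\]
We shall expand $L$ in partial fractions with nonnegative coefficients.

\emph{Step 1: the right half-plane.} By \eqref{eq:M3}, the continuous function $M(tx)M(ty)/M(t)$ tends to $0$ as $t\to\infty$, so it is bounded. The probability measures $t^{w-1}M(t)\dd t/m(w)$ escape to infinity as $w\to+\infty$. Hence $L(w)\to0$ along the positive axis. Stirling's formula also gives
\begin{equation}
|L(w)|\le C\,\frac{m(\Repart w)}{|m(w)|}\le e^{C|w|\log(2+|w|)},\qquad\Repart w\ge1 .
\label{eq:orderone}
\end{equation}

\emph{Step 2: continuation.} For $0<\tau<1$, define $\rho=x\tau^\alpha+y(1-\tau)^\alpha$, and define $\vartheta\in(-\beta,\beta)$ by
\[
x\tau^\alpha\zeta^{-1}+y(1-\tau)^\alpha\zeta=\rho\,\frac{\cos\beta}{\cos\vartheta}\,e^{i\vartheta}.
\]
By H\"older's inequality, $\rho\le1$, with equality at $\tau_0=x^{1/(1-\alpha)}\in(0,1)$. Also $\rho''\le-c_0$. Thus
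\begin{equation}
\min(x,y)\le\rho\le e^{-c_0(\tau-\tau_0)^2}.
\label{eq:rho}
\end{equation}
Let $\nu(\mathrm d\tau)=(\tau(1-\tau))^{\alpha-1}\dd\tau$. Multiply two copies of the integral in \eqref{eq:M1}, and write the two integration variables as $\lambda\tau$ and $\lambda(1-\tau)$. This expresses $M(tx)M(ty)$ as
\[
-\frac1{4\pi^2}\sum_{j,k=\pm1}jk\,\zeta^{j+k}\int_0^1\!\!\int_0^\infty\lambda^{2\alpha-1}
e^{-\lambda-t\lambda^\alpha(x\tau^\alpha\zeta^j+y(1-\tau)^\alpha\zeta^k)}\dd\lambda\,\nu(\mathrm d\tau).
\]
The coefficient of $-t\lambda^\alpha$ has real part $\rho\cos\beta$, which is bounded away from $0$. Fubini's theorem therefore applies for $0<\Repart w<2$ and gives
\begin{equation}
L(w)=\frac{\Gamma(1-\alpha+\alpha w)\Gamma(2\alpha-\alpha w)}{2\pi^2}\int_0^1\rho^{-w}D(w,\vartheta)\,\nu(\mathrm d\tau),
\label{eq:L}
\end{equation}
where
\[
D(w,\vartheta)=\left(\frac{\cos\beta}{\cos\vartheta}\right)^{-w}\cos(w\vartheta)-\cos\big((2-w)\beta\big).
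\]
The integral in \eqref{eq:L} is entire. So $L$ is meromorphic in $\mathbb C$, with at most simple poles at the points $-\sigma_l$, where $\sigma_l=(l+1)/\alpha-1$ and $l=0,1,\dots$. The residues are
\[
A_l=\frac{\Gamma(l+1+\alpha)}{2\pi^2\alpha\,l!}\int_0^1\rho^{\sigma_l}(-1)^lD(-\sigma_l,\vartheta)\,\nu(\mathrm d\tau).
\]

\emph{Step 3: the residues are nonnegative.} Put $\Delta=\beta-|\vartheta|$. Since $\sigma_l\beta=\pi(l+1)-\beta$,
\[
(-1)^lD(-\sigma_l,\vartheta)=\cos\beta-\left(\frac{\cos\beta}{\cos\vartheta}\right)^{\sigma_l}\cos(\beta+\sigma_l\Delta).
\]
If $\sigma_l\Delta\le\beta$, the last cosine is at most $\cos\beta$, and the power in front of it lies in $(0,1]$. If $\sigma_l\Delta>\beta$, we use the concavity of $\log\cos$, which gives $\cos\vartheta\ge(\cos\beta)^{|\vartheta|/\beta}$. The power is then at most $(\cos\beta)^{\sigma_l\Delta/\beta}\le\cos\beta$. In both cases the displayed expression lies in $[0,2]$. Together with \eqref{eq:rho}, this gives
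\[
0\le A_l\le C(l+1)^{\alpha-1/2},\qquad\text{and hence}\qquad\sum_{l\ge0}A_l/\sigma_l<\infty .
\]

\emph{Step 4: there is no entire part.} The function
\[
N(w)=L(w)-\sum_{l\ge0}\frac{A_l}{w+\sigma_l}
\]
is entire. Suppose that $\Repart w\le1$ and that $w$ lies outside the disjoint discs $|w+\sigma_l|<1/2$. By the reflection and Stirling formulas,
\[
\Gamma(1-\alpha+\alpha w)\Gamma(2\alpha-\alpha w)
=\frac{\pi}{\sin(\beta-\beta w)}\,\frac{\Gamma(2\alpha-\alpha w)}{\Gamma(\alpha-\alpha w)}
\]
is $O((1+|w|)^\alpha e^{-\beta|\Impart w|})$. The integral in \eqref{eq:L} is $O(e^{\beta|\Impart w|})$. The series is $O(\log(2+|w|))$, as one sees by splitting it at $\sigma_l=2|w|$. Applying the maximum principle in the discs, we get $N(w)=O((1+|w|)^\alpha)$ on all of $\Repart w\le1$.

By Step~1, $N$ is bounded on $[1,\infty)$ and satisfies a bound of the form \eqref{eq:orderone}. The Phragm\'en--Lindel\"of theorem, applied to $N(w)/w^\alpha$ in the two quadrants $\{\Repart w\ge1,\ \pm\Impart w\ge0\}$, extends the estimate $N(w)=O((1+|w|)^\alpha)$ to the plane. Since $\alpha<1$, $N$ is constant, and letting $w\to+\infty$ gives $N=0$.

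Consequently $L(w)=\int u^{-w}\mu_{x,y}(\mathrm du)$ for the finite positive measure
\[
\mu_{x,y}(\mathrm du)=\sum_{l\ge0}A_l\,u^{-\sigma_l-1}\dd u,\qquad u>1,
\]
whose coefficients are continuous in $(x,y)$. The two sides of \eqref{eq:product} are continuous in $t$ and have the same Mellin transform, so they are equal.
\end{proof}

\subsection{Reduction to one variable}

Put
\begin{equation}
\Psi_n(w)=Q\big(w+(n-1)r\big)R(w).
\label{eq:Psi}
\end{equation}

\begin{lemma}[Scalar criteria]
\label{lem:scalar}
Let $n\ge2$ and $r<s$.
\begin{enumerate}
\item If $\Phi_n\in\Pos_n$, then $\Psi_n\in\Pos_1$.
\item If $s\ge2r$ and $\Psi_n\in\Pos_1$, then $\Phi_n\in\Pos_n$.
\item If $\Gamma(n+\delta w)R(w)\in\Pos_1$, then $\Phi_n\in\Pos_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\mu$ represent $\Phi_n$. For real $w>0$, the function
\[
x\mapsto\Phi_n(w+(n-1)r,x,\dots,x)
\]
belongs to $\Pos_1$ and is analytic for $x>-r$. By (P2), its integral against $\mu$ converges there. Since $Q(x)>0$ for $x>-r$, it follows that
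\[
w\mapsto Q\big(w+(n-1)r\big)R\big(w+(n-1)(r+x)\big)
\]
belongs to $\Pos_1$ for each $x>-r$. Let $x\downarrow-r$ and use (P1).

(2) Take $\alpha=r/s\le1/2$. Write $m(w_1)m(w_2)$ as a double integral in the variables $(tx,t(1-x))$ and insert \eqref{eq:product}. This gives
\[
\frac{m(w_1)m(w_2)}{m(w_1+w_2)}=\int_0^1\!\!\int\Big(\frac xu\Big)^{w_1}\Big(\frac{1-x}u\Big)^{w_2}\mu_{x,1-x}(\mathrm du)\frac{\mathrm dx}{x(1-x)},
\]
so the left side belongs to $\Pos_2$. By telescoping, $\prod_jm(w_j)/m(\sum_jw_j)\in\Pos_n$. At $w_j=1+cz_j$ this function equals $\prod_jQ(z_j)/Q(Z+(n-1)r)$. Its product with $\Psi_n(Z)$ is $\Phi_n(z)$.

(3) The function $Q(w)/\Gamma(1+\delta w)$ has symbol $(\int_d^{d+\delta}-\int_0^\delta)\,\omega(y/u)\dd u\ge0$, so it belongs to $\Pos_1$. This is the Mellin form of the factorization of \citet{Kanter1975}. Dirichlet's integral shows that $\prod_j\Gamma(1+\delta z_j)/\Gamma(n+\delta Z)\in\Pos_n$. Hence $\prod_jQ(z_j)/\Gamma(n+\delta Z)\in\Pos_n$, and the claim follows.
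\end{proof}

\subsection{A model for the threshold}

In high dimension we shall compare the functions of Lemma~\ref{lem:scalar} with an elementary one. Put $J_\lambda(w)=(\lambda+w)\log(1+w/\lambda)-w$ and
\[
F_{\lambda,\eps,B}(w)=\Big(1+\frac Bw\Big)\exp\big\{\delta J_\lambda(w)-\eps J_1(w)\big\}.
\]
Since $J_\lambda''(w)=1/(\lambda+w)$, its symbol is
\begin{equation}
\delta e^{-\lambda y}-\eps e^{-y}+y(1-e^{-By}).
\label{eq:model-symbol}
\end{equation}

\begin{lemma}[Positivity of the model]
\label{lem:model}
Fix $\delta,B,\theta>0$. Let $\lambda\to\infty$ and $\eps\sim\theta B\delta(\log\lambda)/\lambda$. If $\theta<1$, then eventually $F_{\lambda,\eps,B}\in\Pos_1$. If $\theta>1$, then eventually $F_{\lambda,\eps,B}\notin\Pos_1$.
\end{lemma}

\begin{proof}
For real $t$ and $x>-\lambda$, differentiation in $t$ gives
\begin{gather}
\Repart J_\lambda(it)=-\int_0^{|t|}\arctan\frac\xi\lambda\dd\xi,\qquad |J_\lambda(it)|\le\frac{t^2}{2\lambda},
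\label{eq:J1}\\
J_\lambda(x+it)=J_\lambda(x)+it\log(1+x/\lambda)+J_{\lambda+x}(it).
\label{eq:J2}
\end{gather}
Once $\eps<\delta$, the function $H=\exp(\delta J_\lambda-\eps J_1)$ thus decays exponentially on vertical lines in $\Repart w>-1$. Hence $H(w)=\int_\R e^{-wy}h(y)\dd y$, where
\[
h(y)=\frac1{2\pi}\int_\R e^{(x+it)y}H(x+it)\dd t\qquad\text{for any }x>-1 .
\]
On $\Repart w>0$, $F_{\lambda,\eps,B}$ is the two-sided Laplace transform of the continuous real function $f(y)=h(y)+B\int_{-\infty}^yh$. So it belongs to $\Pos_1$ if and only if $f\ge0$.

\emph{Step 1: a uniform expansion.} Put $v=\delta/\lambda$, $\ell=\log\lambda$ and $\ell_0=\frac12\log(1/v)-1$, so that $\eps/v\sim\theta B\ell$. On the imaginary axis, $J_1(w)=w\log w-w+O(\log(2+|w|))$. Together with Taylor's formula for $J_\lambda$, this gives, for $|\tau|\le\ell$,
\[
H\Big(\frac{i\tau}{\sqrt v}\Big)=e^{-\tau^2/2}\Big[1-\frac{\sqrt v}{6\delta}(i\tau)^3-\frac{\eps}{\sqrt v}\,i\tau\big(\log(i\tau)+\ell_0\big)+O(v\ell^6)\Big].
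\]
For $|\tau|>\ell$, \eqref{eq:J1} gives $|H(i\tau/\sqrt v)|\le e^{-c_0\ell|\tau|}$. Let $\varphi$ be the standard normal density. Fourier inversion yields, uniformly in $u\in\R$,
\begin{equation}
h(u\sqrt v)=\frac{\varphi(u)}{\sqrt v}-\frac{\varphi'''(u)}{6\delta}-\frac\eps v\big(\ell_0\varphi'(u)+g(u)\big)+o(1).
\label{eq:h}
\end{equation}
Here, with $\gamma_E$ denoting Euler's constant,
\begin{align*}
g(u)&=\frac1{2\pi}\int_\R e^{i\tau u-\tau^2/2}\,i\tau\log(i\tau)\dd\tau\\
&=-\gamma_E\varphi'(u)-\int_0^\infty\varphi''(u-\xi)\log\xi\dd\xi .
\end{align*}
The second form holds because $\log\xi$ has Laplace transform $-(\gamma_E+\log w)/w$. The function $g$ is bounded, and expanding $\log\xi$ at $\xi=u$ shows that $g(u)\sim u^{-2}$ as $u\to+\infty$.

We also have $|J_1(it)|\le C|t|\log(2+|t|)$. Therefore
\[
|H(i\tau/\sqrt v)-e^{-\tau^2/2}|\le C\sqrt v\,\ell^2|\tau|e^{-\tau^2/2},\qquad|\tau|\le\ell .
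\]
Dividing the difference by $i\tau$ and inverting gives, uniformly in $u$,
\begin{equation}
\int_{-\infty}^{u\sqrt v}h=\int_{-\infty}^u\varphi+o(1).
\label{eq:inth}
\end{equation}

\emph{Step 2: the center and the right tail.} Choose $\theta'$ strictly between $1$ and $\theta$, and put $u_0=\sqrt{\theta'\ell}$. Then $\varphi(u_0)/\sqrt v$ is a constant multiple of $\lambda^{(1-\theta')/2}$. If $\theta>1$, \eqref{eq:h} and \eqref{eq:inth} give
\[
f(u_0\sqrt v)\to B(1-\theta/\theta')<0,
\]
which proves the second assertion.

Let $\theta<1$. The same formulas give $f(u\sqrt v)\ge B(1-\theta/\theta')+o(1)>0$ uniformly for $u\ge u_0$. They also give $h(u\sqrt v)\ge c_0\lambda^{(1-\theta')/2}-C\ell^2>0$ for $|u|\le u_0$. It remains to prove that $h(y)>0$ for $y<-u_0\sqrt v$.

\emph{Step 3: the left tail.} The function
\[
y(x)=-\delta\log(1+x/\lambda)+\eps\log(1+x)
\]
is $O(\sqrt v)$ at $x=\sqrt\lambda$ and tends to $-\infty$ as $x\to\infty$. So every $y<-u_0\sqrt v$ equals $y(x)$ for some $x\ge\sqrt\lambda$. By \eqref{eq:J2}, $h(y(x))$ is a positive multiple of
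\[
\int_\R\exp\Big\{\delta J_{\lambda+x}\big(i\tau\sqrt{\lambda+x}\big)-\eps J_{1+x}\big(i\tau\sqrt{\lambda+x}\big)\Big\}\dd\tau .
\]
Put $\eta=\eps(\lambda+x)/(1+x)$. Then $\eta\le\eps(1+\sqrt\lambda)\to0$. By \eqref{eq:J1}, the second term in the exponent has modulus at most $\eta\tau^2/2$. Hence the integrand tends to $e^{-\delta\tau^2/2}$ for each $\tau$, uniformly in $x\ge\sqrt\lambda$. By \eqref{eq:J1} and the concavity of $\arctan$, the modulus of the integrand is at most
\[
\exp\big\{(\delta-\eta)\Repart J_{\lambda+x}(i\tau\sqrt{\lambda+x})\big\}\le e^{-c_0\min(\tau^2,|\tau|)} .
\]
The integral therefore tends to $\sqrt{2\pi/\delta}$ uniformly in $x\ge\sqrt\lambda$, and it is eventually positive for all such $x$.
\end{proof}

\section{The factorization theorem}
\label{sec:theorem}

\begin{theorem}[Multivariate generalized Gaussian factorization]
\label{thm:main}
Let $p,q,r,s\in(0,\infty)$, and consider the relation
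\begin{equation}
X^n_{p,r}\scle X^n_{q,s}.
\label{eq:relation}
\end{equation}
Whenever it holds, the law of the factor is unique and is given by \eqref{eq:V}.
\begin{enumerate}
\item If $n=1$ or $r=s$, then \eqref{eq:relation} holds if and only if $p\le q$.
\item If $n\ge2$ and $r\ne s$, then \eqref{eq:relation} requires $p\le r<s$.
\item If $n\ge2$ and $p=r<s$, then \eqref{eq:relation} holds if and only if $q\ge\min(s,np)$.
\item Let $p<r<s$, and define $q_\infty$ and $K>0$ by
\[
\frac1{q_\infty}=\frac1p-\frac1r+\frac1s,\qquad
K=\frac{rs-pq_\infty}{12\,r}\Big(\frac1r-\frac1s\Big)^2 .
\]
There is a nondecreasing sequence $(q_n)_{n\ge2}$ in the open interval $(p,q_\infty)$ such that, for $n\ge2$, \eqref{eq:relation} holds if and only if $q\ge q_n$. As $n\to\infty$,
\begin{equation}
\Big(1-\frac rs+o(1)\Big)K\,\frac{\log n}n\le\frac1{q_n}-\frac1{q_\infty}\le(1+o(1))K\,\frac{\log n}n .
\label{eq:rate}
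\end{equation}
If $s\ge2r$, then $q_n$ is the least $q$ for which the one-variable function \eqref{eq:Psi} belongs to $\Pos_1$, and
\[
\frac1{q_n}-\frac1{q_\infty}\sim K\,\frac{\log n}n .
\]
\item The relation \eqref{eq:relation} holds for every $n$ if and only if
\begin{equation}
\big(r=s,\ p\le q\big)\quad\text{or}\quad\Big(p\le r<s,\ \ \frac1p-\frac1q\ge\frac1r-\frac1s\Big).
\label{eq:free}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:quotient}, we must decide when $\Phi_n\in\Pos_n$.

\emph{Sufficiency of \eqref{eq:free}.} If $r=s$ and $p\le q$, both symbols in \eqref{eq:symbols} are nonnegative. In the second case of \eqref{eq:free} we have $a\ge c>d$ and $b\le a-\delta$. Since $\omega(y/u)$ increases with $u$,
\[
\int_b^a\omega(y/u)\dd u\ge\int_{a-\delta}^a\omega(y/u)\dd u\ge\int_{c-\delta}^c\omega(y/u)\dd u\ge0 .
\]
Again both symbols are nonnegative. By (P3), $Q,R\in\Pos_1$, and so $\Phi_n\in\Pos_n$ for all $n$.

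\emph{Parts 1 and 2.} Suppose that $\Phi_n\in\Pos_n$, so that $|\Phi_n(z)|\le\Phi_n(\Repart z)$. As in \citet{Dytso2018} and \citet{Salazar2026}, we apply Stirling's formula on vertical lines. As $t\to+\infty$,
\begin{align*}
\log|\Phi_n(1+it,1,\dots,1)|&=-\tfrac\pi2(a-b)t+O(\log t),\\
\log|\Phi_n(1+it,1-it,1,\dots,1)|&=-\pi(c-d)t+O(\log t)\qquad(n\ge2).
\end{align*}
Thus $p\le q$, and $r\le s$ if $n\ge2$. Part~1 follows, since $r$ and $s$ play no role when $n=1$. Now let $n\ge2$ and $r<s$. The diagonal restriction
\begin{equation}
w\mapsto Q(w/n)^nR(w)
\label{eq:diagonal}
\end{equation}
belongs to $\Pos_1$ and is analytic for $w>-\min(nr,p,s)$. If $p>r$, it vanishes at the point $w=-r$ of this interval, contrary to (P2). This proves part~2.

The relation $\scle$ is transitive. By part~1, if \eqref{eq:relation} holds for some $q$, it therefore holds for every larger $q$.

\emph{Part 3.} Here $R(w)=\Gamma(1+dw)/\Gamma(1+bw)$. The function \eqref{eq:diagonal} is analytic for $w>-\min(np,s)$ and has the factor $1/\Gamma(1+bw)$, which vanishes at $-q$. So (P2) forces $q\ge\min(np,s)$.

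The case $q\ge s$ is covered by \eqref{eq:free}. It remains to treat $q=np<s$. Then $s>2r$, and Lemma~\ref{lem:scalar}(2) is available. With $u=1+cw/n$,
\[
\Psi_n(w)=\frac1n\,\frac{\Gamma(1+nu)}{\Gamma(1+u)}\cdot\frac{\Gamma(1+dw)}{\Gamma(1+(n-1)r/s+dw)} .
\]
The first gamma quotient has a nonnegative symbol by \eqref{eq:gamma-symbol}, and the second is a multiple of a beta integral. Hence $\Psi_n\in\Pos_1$ and $\Phi_n\in\Pos_n$.

\emph{Part 4: existence of the threshold.} The set of admissible $q$ is closed by (P1), contains $q_\infty$, and is contained in $[p,\infty)$. It is therefore a half-line $[q_n,\infty)$. Letting $z_{n+1}\downarrow0$ in $\Phi_{n+1}$ and using (P1) gives $q_n\le q_{n+1}$.

If $q=p$, then $R=1/Q$, and $|\Gamma(1+it)|^2=\pi t/\sinh(\pi t)$ gives
\[
|\Phi_n(it,\dots,it)|^2=\frac{|Q(it)|^{2n}}{|Q(int)|^2}\longrightarrow(c/d)^{n-1}>1,\qquad t\to\infty .
\]
Membership in $\Pos_n$ would imply $|\Phi_n(it,\dots,it)|\le\Phi_n(0)=1$ by continuity. Hence $q_n>p$.

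Write $b=1/q_\infty+\eps=a-\delta+\eps$ with $0\le\eps\le\delta/2$, and let $\kappa_\eps$ be the symbol of $R$. Since $a>c$, $\kappa_0$ is continuous and strictly positive on $(0,\infty)$. From the left side of \eqref{eq:gamma-symbol},
\begin{equation}
\kappa_0(y)\sim By^2\quad(y\downarrow0),\qquad\kappa_0(y)\sim ye^{-py}\quad(y\to\infty),
\label{eq:k0}
\end{equation}
where
\[
B=\frac{p+s-q_\infty-r}{12}=\frac{\delta(rs-pq_\infty)}{12}.
\]
We have $B>0$ because $p<r$ and $q_\infty<s$, and $K=B\delta/r$. Moreover, $\kappa_0(y)-\kappa_\eps(y)=\int_{a-\delta}^{a-\delta+\eps}\omega(y/u)\dd u$. The integrand is at most $\omega(y/(a-\delta/2))$, which is $o(\kappa_0(y))$ as $y\to\infty$. Therefore
\begin{equation}
\eps e^{-q_\infty y}\le\kappa_0(y)-\kappa_\eps(y)\le\eps,\qquad
\sup_{y\ge y_0}\frac{\kappa_0(y)-\kappa_\eps(y)}{\kappa_0(y)}=O(\eps)
\label{eq:keps}
\end{equation}
for each fixed $y_0>0$.

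The criteria in Lemma~\ref{lem:scalar} concern products $G_nR$. By \eqref{eq:gamma-symbol} and \eqref{eq:symbols}, the symbol of $G_n$ lies between $\delta e^{-\lambda_n'y}$ and $\delta e^{-\lambda_n''y}$, with $\lambda_n',\lambda_n''\sim\Lambda n$, as follows:
\[
\begin{array}{c|ccc}
G_n(w)&\lambda_n'&\lambda_n''&\Lambda\\\hline
Q(w+(n-1)r)&(n-1)r+s&(n-1)r&r\\
\Gamma(n+\delta w)&n/\delta&(n-1)/\delta&1/\delta
\end{array}
\]
For fixed $n$ and small $\eps>0$, \eqref{eq:keps} shows that $\delta e^{-ny/\delta}+\kappa_\eps(y)\ge0$, both on $(0,1]$ and on $[1,\infty)$. By (P3) and Lemma~\ref{lem:scalar}(3), $q_n<q_\infty$.

\emph{Part 4: asymptotics.} Take either choice of $G_n$, and let
\[
\eps=\theta\,\frac{B\delta}{\Lambda}\,\frac{\log n}n .
\]
We claim that, for large $n$, $G_nR\in\Pos_1$ if $0<\theta<1$, and $G_nR\notin\Pos_1$ if $\theta>1$.

Let $\theta<1$. Choose $B_1\in(\theta B,B)$ and $\eta>0$ with $(1+\eta)\theta B<B_1<(1-\eta)B$. By \eqref{eq:k0} there is $\gamma>0$ such that
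\[
e^{-\gamma y}y(1-e^{-B_1y})\le(1-\eta)\kappa_0(y),\qquad y>0 .
\]
For large $n$, \eqref{eq:keps} gives
\[
\kappa_0(y)-\kappa_\eps(y)\le(1+\eta)\eps e^{-(\gamma+1)y}+\eta\kappa_0(y),\qquad y>0 .
\]
Indeed, the first term on the right suffices on a fixed neighborhood of $0$, and the second suffices elsewhere. By \eqref{eq:model-symbol}, these inequalities show that
\[
\frac{G_n(w)R(w)}{F_{\lambda_n'-\gamma,\,(1+\eta)\eps,\,B_1}(w+\gamma)}
\]
has a nonnegative symbol. The denominator belongs to $\Pos_1$ by Lemma~\ref{lem:model}, applied with parameter $(1+\eta)\theta B/B_1<1$. By (P3), $G_nR\in\Pos_1$.

Let $\theta>1$. Choose $B_2\in(B,\theta B)$ and $\eta\in(0,1)$ with $(1-\eta)B_2>B$ and $(1-\eta)\theta B>B_2$. By \eqref{eq:k0} there is $\gamma>0$ such that
\[
e^{-\gamma y}\kappa_0(y)\le(1-\eta)y(1-e^{-B_2y}),\qquad y>0 .
\]
For large $n$, the same splitting of the half-line gives
\[
(1-\eta)\eps e^{-y}\le\eps e^{-(\gamma+q_\infty)y}+\eta y(1-e^{-B_2y}),\qquad y>0 .
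\]
Together with the lower bound in \eqref{eq:keps}, this shows that
\[
\frac{F_{\lambda_n'',\,(1-\eta)\eps,\,B_2}(w)}{G_n(w+\gamma)R(w+\gamma)}
\]
has a nonnegative symbol. If $G_nR$ belonged to $\Pos_1$, so would the numerator. For large $n$ this contradicts Lemma~\ref{lem:model}, since $(1-\eta)\theta B/B_2>1$. The claim is proved.

With $\Lambda=r$, the claim and Lemma~\ref{lem:scalar}(1) give the upper bound in \eqref{eq:rate}. With $\Lambda=1/\delta$, the claim and Lemma~\ref{lem:scalar}(3) give the lower bound, because $B\delta^2=(1-r/s)K$. If $s\ge2r$, parts (1) and (2) of that lemma show that \eqref{eq:relation} is equivalent to $\Psi_n\in\Pos_1$. The claim with $\Lambda=r$ then gives the asymptotic equivalence.

\emph{Part 5.} Sufficiency was proved above. Necessity follows from parts 1--4, since $\min(s,np)\to s$ and $q_n\to q_\infty$.
\end{proof}

\section{Consequences and benchmark cases}
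\label{sec:consequences}

The factor in any one dimension $n\ge2$ shows whether the factorization extends to all dimensions.

\begin{corollary}[Structure of the factor]
\label{cor:id}
Let $n\ge2$, suppose that \eqref{eq:relation} holds, and let $V$ be the factor. Then $\log V$ is infinitely divisible if and only if \eqref{eq:free} holds. In that case
\[
V\stackrel d=2^{a-b}\,T\,(W_1,\dots,W_n),
\]
where all variables on the right are independent, $\E T^w=R(n+w)/R(n)$, and each $W_j$ is the size-biased version of $S_{r/s}^{-1/s}$. If $r=s$, we set $W_j=1$.
\end{corollary}

\begin{proof}
By \eqref{eq:V} and \eqref{eq:LK}, the characteristic function of $\log V$ has a L\'evy--Khintchine representation with a signed L\'evy measure. This measure is $e^{-y}\kappa_Q(y)y^{-2}\dd y$ on each negative coordinate half-axis, and $e^{-ny}\kappa_R(y)y^{-2}\dd y$ on the ray $\{-y\one:y>0\}$. These rays are disjoint because $n\ge2$. The representation is unique, as one sees by moving the negative part to the other side and using ordinary L\'evy--Khintchine uniqueness. So $\log V$ is infinitely divisible if and only if both symbols are nonnegative.

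This is the case under \eqref{eq:free}. Otherwise Theorem~\ref{thm:main} gives $p\le r<s$ and $a-b<\delta$, so that $\kappa_R(0+)=a-b-\delta<0$. The representation of $V$ follows from \eqref{eq:V}, since $\E W_j^{w-1}=Q(w)/Q(1)$ by \eqref{eq:M2}.
\end{proof}

Up to a constant, the $W_j$ are the one-dimensional factors of \citet{Salazar2026} for the pair $(r,s)$.

\begin{example}[The Gaussian law as a target]
For $n\ge2$, the standard Gaussian vector $X^n_{2,2}$ is a coordinatewise scale mixture of $X^n_{q,s}$ if and only if $s\ge2$ and $q\ge\min(s,2n)$. Thus the base density proportional to $\exp(-\|x\|_s^4/2)$ works in the plane for every $s\ge2$. In dimension three or more it works only for $2\le s\le4$.
\end{example}

\begin{example}[A dimension-dependent threshold]
Take $p=1$, $r=2$ and $s=4$, so that the target density is proportional to $\exp(-\|x\|_2/2)$. It is a mixture of $X^n_{q,4}$ in every dimension if and only if $q\ge4/3$. In dimension $n\ge2$ the threshold lies in $(1,4/3)$, and
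\[
\frac1{q_n}=\frac34+\Big(\frac5{288}+o(1)\Big)\frac{\log n}n .
\]
\end{example}

\begin{remark}[Relation to Simon's frontier]
As $s\to\infty$, the function $\Psi_2(w)$ tends to $(1+w/r)\Gamma(1+w/p)/\Gamma(1+w/q)$. For $p<q$, Khintchine's theorem shows that this limit belongs to $\Pos_1$ exactly when $S_{p/q}^{-r/q}$ has a nonincreasing density. \citet{Simon2012} describes that property by a frontier function, for which no closed form is given when $p/q>1/2$. We therefore do not expect an elementary formula for $q_n$ when $p<r<s$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The condition $p\le q$ is the one-dimensional case of a four-parameter order on the laws \eqref{eq:density}. This order is explicit when it is required in all dimensions. In a fixed dimension it is explicit outside the region $p<r<s$, and inside that region it is governed by a single threshold $q_n$, which converges at rate $(\log n)/n$.

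Two questions remain for $p<r<s<2r$, where the product formula fails: whether the threshold still has a description in one variable, and what the exact constant in \eqref{eq:rate} is. It would also be of interest to replace the diagonal factor in \eqref{eq:order} by a general random matrix.

\begin{thebibliography}{99}

\bibitem[Berg et~al.(2021)]{Berg2021}
Berg, C., \c Cetinkaya, A., Karp, D., 2021. Completely monotonic ratios of basic and ordinary gamma functions. Aequationes Math. 95. arXiv:2004.14075.

\bibitem[Dytso et~al.(2018)]{Dytso2018}
Dytso, A., Bustin, R., Poor, H.V., Shamai, S., 2018. Analytical properties of generalized Gaussian distributions. J. Stat. Distrib. Appl. 5, 6.

\bibitem[Ferreira and Simon(2023)]{FerreiraSimon2023}
Ferreira, R.A.C., Simon, T., 2023. On the log-concavity of the Wright function. Constr. Approx.

\bibitem[G\'omez-S\'anchez-Manzano et~al.(2008)]{Gomez2008}
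G\'omez-S\'anchez-Manzano, E., G\'omez-Villegas, M.A., Mar\'in, J.M., 2008. Multivariate exponential power distributions as mixtures of normal distributions with Bayesian applications. Comm. Statist. Theory Methods 37, 972--985.

\bibitem[Gupta and Song(1997)]{GuptaSong1997}
Gupta, A.K., Song, D., 1997. $L_p$-norm spherical distribution. J. Statist. Plann. Inference 60, 241--260.

\bibitem[Janson(2010)]{Janson2010}
Janson, S., 2010. Moments of Gamma type and the Brownian supremum process area. Probab. Surv. 7, 1--52.

\bibitem[Kanter(1975)]{Kanter1975}
Kanter, M., 1975. Stable densities under change of scale and total variation inequalities. Ann. Probab. 3, 697--707.

\bibitem[Karp and Prilepkina(2016)]{KarpPrilepkina2016}
Karp, D.B., Prilepkina, E.G., 2016. Completely monotonic gamma ratio and infinitely divisible $H$-function of Fox. Comput. Methods Funct. Theory 16, 135--153.

\bibitem[Mai and Wang(2021)]{MaiWang2021}
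Mai, J.-F., Wang, R., 2021. Stochastic decomposition for $\ell_p$-norm symmetric survival functions on the positive orthant. J. Multivariate Anal. 184. arXiv:2011.13302.

\bibitem[Mainardi et~al.(2010)]{Mainardi2010}
Mainardi, F., Mura, A., Pagnini, G., 2010. The $M$-Wright function in time-fractional diffusion processes: a tutorial survey. Int. J. Differ. Equ. arXiv:1004.2950.

\bibitem[McNeil and Ne\v slehov\'a(2009)]{McNeil2009}
McNeil, A.J., Ne\v slehov\'a, J., 2009. Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. Ann. Statist. 37, 3059--3097.

\bibitem[Salazar(2026)]{Salazar2026}
Salazar, D.S.P., 2026. Stable size-biasing and the positive scale-mixture order of generalized Gaussian laws. arXiv:2606.18458.

\bibitem[Simon(2012)]{Simon2012}
Simon, T., 2012. On the unimodality of power transformations of positive stable densities. Math. Nachr. 285. arXiv:1002.3813.

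\bibitem[Urbanik(1964)]{Urbanik1964}
Urbanik, K., 1964. Generalized convolutions. Studia Math. 23, 217--245.

\bibitem[Vol'kovich(1992)]{Volkovich1992}
Vol'kovich, V., 1992. On symmetric stochastic convolutions. J. Theoret. Probab. 5, 417--430.

\bibitem[Wang(2024)]{Wang2024}
Wang, M., 2024. Moments of Gamma type and three-parametric Mittag-Leffler function. arXiv:2410.19330.

\bibitem[West(1987)]{West1987}
West, M., 1987. On scale mixtures of normal distributions. Biometrika 74, 646--648.

\bibitem[Widder(1941)]{Widder1941}
Widder, D.V., 1941. The Laplace Transform. Princeton University Press.

\end{thebibliography}

\end{document}
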